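# Beyond the Critical Batch Size: Step Size Schedules for Mini-batch SGD under Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Bassily and Belkin proved that mini-batch SGD with a constant step size converges exponentially when the model interpolates the data. Their rate stops improving once the batch size $m$ passes a critical value $m^*\approx\beta/\lambda$. Here the individual losses are $\beta$-smooth, and their average is $\lambda$-smooth and $\alpha$-strongly convex.

We show that the same iteration, under the same assumptions, keeps improving up to $m=\beta/\alpha$ if its step sizes follow a suitable periodic schedule. In the range $m^*\le m\le\beta/\alpha$:

- For convex losses, the rate improves by a factor of order $(m/m^*)^{1-\theta}$, where $\theta=\log_{1+\sqrt2}2\approx0.786$. The exponent is optimal among predetermined step sizes in $[0,1/(2\alpha)]$.
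- For quadratic losses, an explicit schedule improves the rate by a factor of order $\sqrt{m/m^*}$. This is optimal up to a constant among all predetermined non-negative step sizes.

Neither upper bound loses a logarithmic factor.

## 1 Introduction

When one parameter vector fits every training example, the noise in a stochastic gradient vanishes with the loss. SGD then converges exponentially without decreasing its step size [NWS14]. Ma, Bassily and Belkin [MBB17] determined how this rate depends on the batch size. Their main theorem states that the step size $\eta^*(m)=m/(\beta+\lambda(m-1))$ gives

$$\mathbb E\,\mathcal L(w_t)\le\tfrac\lambda2\,(1-\alpha\eta^*(m))^t\,\|w_0-w^*\|^2 .$$

The rate grows linearly in $m$ up to about $m^*=\beta/\lambda$ and then levels off. Later work extends the bound to other sampling schemes [GLQ+19]. For constant step sizes its order cannot be improved.

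We ask whether the plateau persists when the step size may vary. With exact gradients, varying it helps. Write $\kappa=\lambda/\alpha$. Chebyshev steps reduce the iteration count on quadratics from $\kappa$ to $\sqrt\kappa$ [You53], and silver steps reduce it to $\kappa^\theta$ on strongly convex functions [AP25], which is sharp [LY26, JH26]. Long steps have also been analyzed for stochastic gradients of uniformly bounded variance [BZZ25, BZ26, NO26]; see also [SC26] on their sample cost.

Under interpolation the variance is not uniformly bounded. A long step raises the loss, the larger loss produces more noise, and later long steps amplify that noise. We control this feedback and find three regimes:

1. (linear scaling) For $m\le m^*$, the best rate is proportional to $m$.
2. (power-law scaling) For $m^*\le m\le\kappa m^*$, it grows like $m^{1-\theta}$ for convex losses and like $\sqrt m$ for quadratic losses.
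3. (saturation) For $m\ge\kappa m^*$, it has the order of the best scheduled full gradient descent.

To our knowledge, these are the first worst-case bounds in this setting that improve the order of the rate in [MBB17] without changing the iteration. Methods with momentum are different algorithms and remain faster [WS21, IJLL23, GD26]. Our constants are not optimized, so the gain appears only for large $m/m^*$. Our lower bounds do not cover random or adaptive step sizes.

Section 2 fixes the setting. Section 3 treats convex losses and Section 4 treats quadratic losses. The lower bound for convex losses is proved in the appendix.

## 2 Preliminaries

Let $\mathcal L=\frac1n\sum_{i=1}^n\ell_i$ on $\mathbb R^d$, and let $0<\alpha\le\lambda\le\beta$.

**Assumption 1.** Each $\ell_i$ is non-negative, convex and $\beta$-smooth. The average $\mathcal L$ is $\lambda$-smooth and $\alpha$-strongly convex, and $\mathcal L(w^*)=0$.

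Mini-batch SGD draws $m$ indices uniformly with replacement at every step and sets

$$w_t=w_{t-1}-\frac{\eta_t}m\sum_{j=1}^m\nabla\ell_{i_{t,j}}(w_{t-1})=w_{t-1}-\eta_t\big(\nabla\mathcal L(w_{t-1})+\xi_t\big).$$

The step sizes are fixed in advance. We use the notation

$$M=\min\Big\{\frac m\beta,\frac1\alpha\Big\},\qquad r=\lambda M,\qquad \bar\eta_\vartheta=\frac1\lambda\min\{r,\,r^{1-\vartheta}\},\qquad\rho=1+\sqrt2,\qquad\theta=\log_\rho2 .$$

The step size $\eta^*(m)$ has the order of $\bar\eta_1$. We will replace it in the rate by $\bar\eta_\theta$ and by $\bar\eta_{1/2}$. Scaling the losses and inversely scaling the steps preserves $r$ and $\alpha\bar\eta_\vartheta$, so each proof may normalize $\lambda$.

Since $\|\nabla\ell_i\|^2\le2\beta\ell_i$, the noise at a point $x$ satisfies

$$\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2\le\nu\mathcal L(x),\qquad\text{where }\nu=2/M.\tag1$$

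As in [MBB17], one step of size $\eta$ therefore gives $\mathbb E\|w_1-w^*\|^2\le(1-\alpha\eta)\|w_0-w^*\|^2-\eta(2-\eta(2\lambda+\nu))\mathcal L(w_0)$. Hence

$$\mathbb E\|w_t-w^*\|^2\le e^{-\alpha\eta t}\|w_0-w^*\|^2\quad\text{for the constant step }\eta=\tfrac1{2\lambda}\min\{r,1\}.\tag2$$

## 3 Interpolation and Long Steps: Convex Loss

**Theorem 1.** There is a periodic schedule with steps in $(0,M/2]$, depending only on $\lambda$ and $M$, such that under Assumption 1, for all $t\ge0$,

$$\frac2\lambda\,\mathbb E\,\mathcal L(w_t)\le\mathbb E\|w_t-w^*\|^2\le2\exp\Big(-\frac{\alpha\bar\eta_\theta\,t}{2400}\Big)\|w_0-w^*\|^2 .$$

When $m\le\beta/\alpha$, the schedule does not depend on $\alpha$. The next theorem shows that $\theta$ cannot be lowered.

**Theorem 2.** For every $\vartheta\in(0,\theta)$ there is a constant $C_\vartheta$ with the following property. For all $\alpha,\lambda,\beta,m,t$ and all $\eta_1,\dots,\eta_t\in[0,1/(2\alpha)]$, some problem satisfying Assumption 1 and some $w_0\ne w^*$ have

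$$\mathbb E\|w_t-w^*\|^2\ge\exp(-C_\vartheta\,\alpha\bar\eta_\vartheta\,t)\,\|w_0-w^*\|^2 .$$

### 3.1 Joining blocks of noisy steps

Let $\lambda=1/2$ in Sections 3.1 and 3.2. A *block* is a finite sequence of positive step sizes, and its *mass* $S$ is their sum. Run a block from $x$ and let $x'$ be its last iterate. A function $\mathcal D\ge0$ is an *error bound* for the block if, for all $x$ and $z$,

$$\mathbb E\Big[\|x'-z\|^2+2S\big(\mathcal L(x')-\mathcal L(z)\big)+S^2\|\nabla\mathcal L(x')\|^2\Big]\le\|x-z\|^2+\mathcal D(x),\tag3$$

and every iterate $y$ of the block satisfies

$$\mathbb E\|y-w^*\|^2\le\|x-w^*\|^2+\mathcal D(x).\tag4$$

Without noise, (3) is a form of the inequality used to compose silver schedules in [GSW24, ZJ24].

**Lemma 1.** A single step $h\le1$ has the error bound $2h^2\nu\mathcal L(x)$.

*Proof.* Let $g=\nabla\mathcal L(x)$ and $g'=\nabla\mathcal L(x')$. Convexity and smoothness give

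$$\mathbb E\|x'-z\|^2\le\|x-z\|^2-2h(\mathcal L(x)-\mathcal L(z))+h^2\|g\|^2+h^2\mathbb E\|\xi\|^2,$$
$$\mathcal L(x)\ge\mathcal L(x')+h\langle g',g+\xi\rangle+\|g-g'\|^2 .$$

So the left side of (3) exceeds $\|x-z\|^2$ by at most

$$\mathbb E\big[(h^2-2h)\|g-g'\|^2-2h^2\langle g'-g,\xi\rangle+h^2\|\xi\|^2\big]\le2h^2\,\mathbb E\|\xi\|^2 .$$

Now apply (1). Taking $z=w^*$ gives (4). ∎

**Lemma 2.** Let blocks $A,B$ have masses $p,q$ and error bounds $\mathcal D_A,\mathcal D_B$. Suppose that $\mu=0$, or that $p=q$ and $\mu=p/\rho$. Run $A$ from $x$ to $y$, take a step of size $\mu$ to $y^+$ (omitted if $\mu=0$), and run $B$. The resulting block, of mass $S=p+\mu+q$, has the error bound

$$\mathcal D_A(x)+(S/q)^2\,\mathbb E\big[\mu^2\nu\mathcal L(y)+\mathcal D_B(y^+)\big].$$

*Proof.* Condition on $y$. Put $g=\nabla\mathcal L(y)$ and

$$u=\mathbb Ex'-y,\quad\Delta=\mathcal L(y)-\mathbb E\mathcal L(x'),\quad G=\mathbb E\|\nabla\mathcal L(x')\|^2,\quad\mathcal E=\mu^2\nu\mathcal L(y)+\mathbb E\mathcal D_B(y^+).$$

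For any $z$ determined by $y$, inequality (3) for $B$ gives

$$\mathbb E\|x'-z\|^2+2q(\mathbb E\mathcal L(x')-\mathcal L(z))+q^2G\le\|y-\mu g-z\|^2+\mathcal E.\tag5$$

We use this at $z=y$ and at $z=\mathbb Ex'$. The second choice avoids a comparison point that depends on the future noise. By Jensen's inequality,

$$\text{(a)}\ \ \|u\|^2-2q\Delta+q^2G\le\mu^2\|g\|^2+\mathcal E,\qquad\text{(b)}\ \ q^2G\le\|u+\mu g\|^2+\mathcal E .$$

Convexity also gives $\langle g,u\rangle\le-\Delta$. With $k=(p+\mu)/q$, we claim that

$$(k+2)q^2G\le2q\Delta+q(p-\mu)\|g\|^2+(k+2)\mathcal E.\tag6$$

If $\mu=0$, add $k+1$ times (a) to (b), and use $2q\Delta-\|u\|^2\le q^2\|g\|^2$. In the other case $k=\sqrt2$. The average of (a) and (b) gives $q^2G\le(q-\mu)\Delta+\mu^2\|g\|^2+\mathcal E$, and multiplying by $2+\sqrt2$ gives (6).

Now take any fixed $z$. Add $k$ times (6) to (5), and use $\|y-\mu g-z\|^2\le\|y-z\|^2-2\mu(\mathcal L(y)-\mathcal L(z))+\mu^2\|g\|^2$. The left side of (3), conditioned on $y$, is then at most

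$$\|y-z\|^2+2p(\mathcal L(y)-\mathcal L(z))+p^2\|g\|^2+(S/q)^2\mathcal E .$$

Averaging over $y$ and applying (3) for $A$ proves (3).

Since $\mu\le p$, inequality (3) for $A$ also gives $\mathbb E\|y^+-w^*\|^2\le\|x-w^*\|^2+\mathcal D_A(x)+\mu^2\nu\,\mathbb E\mathcal L(y)$. Together with (4) for $A$ and $B$, this proves (4). ∎

### 3.2 Construction of the schedule

Define

$$e_S(x)=\min_z\Big\{\mathcal L(z)+\frac{\rho^2}{2S}\|x-z\|^2\Big\}.$$

Then $e_S\le\mathcal L$, and $se_s\le Se_S$ for $s\le S$. Call a block of mass $S$ *$N$-stable* if $N\nu S^2e_S$ is an error bound for it.

Joining two identical blocks, as the silver recursion does, multiplies our bound on $N$ by a constant at every level. This would cost a power of $r$. We therefore give the two halves different budgets $N$. When a budget becomes small, we use a slower construction that restores it. This happens rarely enough to cost only a constant factor in length.

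**Lemma 3.** Let $\bar N=2^{22}$. Suppose that $S\ge1/\rho$, $N\ge70$ and $\max\{N,\bar N\}\nu S\le0.01$. Then there is an $N$-stable block of mass $S$, depending only on $S$ and $N$, whose length $L$ satisfies

$$L+1\le4S^\theta\Big(1+\sqrt{\bar N/N}\Big).$$

*Proof.* If $S\le1$, take a single step. Smoothness and $\|\nabla\mathcal L\|^2\le\mathcal L$ give $\mathcal L(x)\le2\mathcal L(z)+\frac12\|x-z\|^2$, so $\mathcal L\le2e_S$. By Lemma 1 the step is 4-stable. Also $4S^\theta\ge2$.

For $S>1$ we use induction on $\lceil\log_\rho S\rceil$. Fix $x$, let $z$ attain $e_S(x)$, and write $e_S(x)=a+b$ with $a=\mathcal L(z)$.

*Case $N\ge100$.* Let $p=S/\rho$. Take a $1.6N$-stable block $A$ and a $0.7N$-stable block $B$, both of mass $p$, and join them with $\mu=p/\rho$. The length bound follows from $p^\theta=S^\theta/2$ and $1.6^{-1/2}+0.7^{-1/2}<2$.

Let $Q=\mathbb E[\mathcal L(y)+\frac p2\|\nabla\mathcal L(y)\|^2]$. The definition of $e_p$ and inequality (3) for $A$ give

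$$e_p(x)\le a+\rho b,\qquad\mathbb Ee_p(y^+)\le(1+\nu p/2)Q,\qquad Q\le a+b/\rho+0.008(a+b).$$

Moreover $\rho^{-2}+0.7N(1+\nu p/2)\le0.71N$. So the error bound of Lemma 2, divided by $N\nu S^2$, is at most

$$1.6\rho^{-2}(a+\rho b)+0.71Q\le0.991a+0.963b\le e_S(x).$$

*Case $70\le N<100$.* Let $J=2^{24}$ and $R_1=S$. Until $R_j$ reaches zero, set

$$s_j=\min\big\{R_j,\max\{1,R_j^2/(JS)\}\big\},\qquad R_{j+1}=R_j-s_j,\qquad T_j=s_1+\dots+s_j .$$

The $s_j$ are non-increasing. If $s_j>1$, piece $j$ is an $\bar N$-stable block of mass $s_j$; we call it *long* and put $N_j=\bar N$. Otherwise piece $j$ is a single step, and $N_j=4$. Our block runs the pieces in order. Let $x_j$ be the iterate after piece $j$, and let $F_j=\mathbb E\mathcal L(x_j)$.

Inequality (3) for piece $j$, at the comparison point $x_{j-1}$, gives $F_j\le(1+\bar N\nu s_j/2)F_{j-1}$. Thus $F_j\le1.01F_i$ for $i\le j$. Summing (3) over the first $j$ pieces, at the comparison point $z$, gives

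$$2\sum_{i\le j}s_iF_i\le2.01\,Se_S(x)+0.01\sum_{i\le j}s_iF_i .$$

Hence $T_jF_j\le2Se_S(x)$.

Join the pieces from right to left by Lemma 2 with $\mu=0$. The resulting error bound is

$$\sum_j\frac{S^2}{R_j^2}N_j\nu s_j^2\,\mathbb Ee_{s_j}(x_{j-1})\le\nu S^2e_S(x)\Big[\frac{N_1s_1}S+2\sum_{j\ge2}N_j\frac{s_j^2S}{R_j^2T_{j-1}}\Big].$$

We bound the bracket in three parts.

- The first term is at most 4.
- For a long piece, the fraction equals $s_j/(JT_{j-1})\le J^{-1}\log_2(T_j/T_{j-1})$. These pieces contribute at most $2(\bar N/J)\log_2J=12$.
- For the other pieces, write the fraction as $(s_j/R_j)^2+(s_j/R_j)(s_j/T_{j-1})$. Here $\sum(s_j/R_j)^2\le1+\pi^2/6<3$ and $s_j/T_{j-1}\le1/(j-1)$. By Cauchy–Schwarz they contribute at most 48.

The bracket is therefore at most $64\le N$.

The long pieces have total length at most

$$8\sum s_j^\theta\le8(JS)^{1-\theta}\int_0^SR^{2\theta-2}\,dR\le14J^{1-\theta}S^\theta .$$

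There are at most $\min\{S,\sqrt{JS}\}+1\le J^{1-\theta}S^\theta+1$ other pieces. Since $J^{1-\theta}<35$, we get $L+1\le595S^\theta\le4S^\theta\sqrt{\bar N/N}$. ∎

**Proof of Theorem 1.** The first inequality is smoothness. If $r\le2^{29}$, then $r^{1-\theta}<74$, and (2) suffices.

Otherwise let $S=2^{-30}M=2^{-29}r>1$, so that $\bar N\nu S=2^{-7}$. Repeat the $\bar N$-stable block of Lemma 3, which has length $L\le8S^\theta$. Put

$$V(x)=\|x-w^*\|^2+0.01\,Se_S(x)\le1.03\|x-w^*\|^2 .$$

Inequality (3), the bound $e_S\le\mathcal L$ and strong convexity give

$$V(x)\ge\mathbb E\big[\|x'-w^*\|^2+2S\mathcal L(x')\big]\ge(1+0.96\alpha S)\,\mathbb EV(x')\ge e^{\alpha S/2}\,\mathbb EV(x'),$$

where we used $\alpha S\le1$. By (4), for every $t$,

$$\mathbb E\|w_t-w^*\|^2\le e^{-\lfloor t/L\rfloor\alpha S/2}V(w_0)\le2e^{-\alpha St/(2L)}\|w_0-w^*\|^2 .$$

Finally, $S/(2L)\ge r^{1-\theta}/(16\cdot74)\ge\bar\eta_\theta/2400$. ∎

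### 3.3 Speedup factor and critical batch sizes

The table gives the order of the number of iterations per constant-factor decrease of the bound.

| Step sizes | $m\le m^*$ | $m^*\le m\le\kappa m^*$ | $m\ge\kappa m^*$ |
|---|---|---|---|
| Constant [MBB17] | $\kappa m^*/m$ | $\kappa$ | $\kappa$ |
| Scheduled, convex loss (Theorem 1) | $\kappa m^*/m$ | $\kappa(m^*/m)^{1-\theta}$ | $\kappa^\theta$ |
| Scheduled, quadratic loss (Theorem 3) | $\kappa m^*/m$ | $\kappa(m^*/m)^{1/2}$ | $\sqrt\kappa$ |

Linear scaling ends at $m^*$, but saturation begins only at $\kappa m^*$.

## 4 How Far the Speedup Goes: A Square-Root Law for Quadratic Loss

Now let $\ell_i(w)=\frac12(w-w^*)^TH_i(w-w^*)$ and $H=\frac1n\sum_iH_i$. The matrices $H_i$ need not commute. If $H$ is singular, every $H_i$ vanishes on its null space, so the results apply on the range of $H$, with $\alpha$ its least positive eigenvalue. In this section $c$ and $C$ are positive absolute constants that may change from line to line.

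Let $K\ge4$ be a power of two. Let $\operatorname{rev}(j)$ be the integer obtained by reversing the $\log_2K$ binary digits of $j$. One period of our schedule is

$$\eta_j=\frac1{2\lambda}\max\Big\{1,\Big(\frac K{4\phi(\operatorname{rev}(j))}\Big)^2\Big\}\quad(1\le j<K),\qquad\phi(s)=s+\frac s{\ln(e+s)} .\tag7$$

With $\phi(s)=s$, these would resemble Chebyshev steps. Binary orderings were used to stabilize such steps in [LF71, AGZ21], and related power-law schedules appear in [WZCL26]. The logarithmic term in $\phi$ damps large eigenvalues within every long enough window of steps, which lets us control the feedback of the noise.

### 4.1 Upper bound

**Theorem 3.** There are absolute constants $c,\varepsilon_0>0$ such that the following holds for quadratic losses under Assumption 1. If $\varepsilon_0r\ge8$, repeat (7), with $K$ the largest power of two satisfying $K^2\le2\varepsilon_0r$. Otherwise use the constant step in (2). Then, at the end of every period,

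$$\mathbb E\,\mathcal L(w_t)\le\lambda\exp(-c\,\alpha\bar\eta_{1/2}\,t)\,\|w_0-w^*\|^2 .$$

The proof uses two lemmas. Let $\lambda=1/2$. The *level* of $j$ is the largest $l$ with $2^l\mid j$. For $j$ of level $l$, put $\omega_j=(2^l/K)^4$. Since $\operatorname{rev}(j)\ge K2^{-l-1}$, we have $\eta_j\le4^l$, that is, $\eta_j^2\le K^4\omega_j$. For $0\le i<j\le K$ define

$$p_{i,j}(x)=\prod_{i<s<j}(1-\eta_sx),\qquad\Gamma(i,j)=\sup_{0<x\le1/2}(1+K^2x)\,p_{i,j}(x)^2,\qquad G(i,j)=\Big(\frac K{j-i}\Big)^{7/2}.$$

**Lemma 4.**

(i) $p_{0,K}(x)^2\le(1+K^2x/64)^{-1}$ for $0<x\le1/2$.

(ii) $\Gamma(i,j)\le C\big[G(i,j)+\sum_{i<s<j}G(i,s)\,\omega_s\,G(s,j)\big]$.

*Proof.* Fix $x$ and define $a$ by $\phi(a)=K\sqrt x/4$. Then $K\sqrt x/8\le a\le K\sqrt x/4$. Put

$$v_s=\operatorname{rev}(s)/a,\qquad\bar v=K/(4a),\qquad\psi(v)=\ln\big|1-\min\{v,\bar v\}^{-2}\big| .$$

We have $\bar v^{-2}\le x\le1/2$ and $\eta_sx=\max\{x,(\phi(a)/\phi(av_s))^2\}$. As $\phi$ increases and $\phi(s)/s$ decreases, the ratio $\phi(a)/\phi(av_s)$ lies between $1$ and $1/v_s$. If $a\ge1$ and $v_s\le1/2$, it is at most $(1-c/\ln^2(e+a))/v_s$. Therefore

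$$\ln|1-\eta_sx|\le\psi(v_s)-\frac{c}{\ln^2(e+a)}\mathbf 1[a\ge1,\ v_s\le1/2].\tag8$$

Concavity of the logarithm gives

$$\ln(1-v^{-2})\ge(\bar v/v)^2\,\psi(\bar v)\qquad(v\ge\bar v).\tag9$$

(i) Over a period, $\operatorname{rev}(s)$ runs through $1,\dots,K-1$. At least $K/4$ of these values exceed $K/4$, while $\sum_{k>K/4}(K/4k)^2\le K/4$. By (8), (9) and Euler's product,

$$p_{0,K}(x)^2\le\prod_{k\ge1}\Big(1-\frac{a^2}{k^2}\Big)^2=\Big(\frac{\sin\pi a}{\pi a}\Big)^2\le\frac1{1+a^2}.$$

(ii) The case $j=i+1$ is immediate. Otherwise let $W=\{i+1,\dots,j-1\}$, $\Lambda=K/|W|$ and $Y=a/\Lambda$.

*Counting.* The number $\operatorname{rev}(s)/K$ lies in a given dyadic interval of length $2^{-l}$ exactly when $s$ lies in a certain residue class modulo $2^l$. So that interval contains $|W|2^{-l}\pm1$ of the points indexed by $W$, and at most one if $|W|\le2^l$. Hence $[0,u)$ contains at most one point when $|W|u\le1/2$. In general, the binary expansion of $u$ shows that it contains $|W|u+O(\ln(2+|W|u))$ points.

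Remove from $W$ the index $s_*$ with the least $v_s$, and let $A(v)$ count the remaining indices with $v_s<v$. We obtain

$$|A(v)-Yv|\le C(Yv)^{1/5}\qquad(0\le v\le4\bar v).\tag{10}$$

*Summing.* By (9), $\int_0^{4\bar v}\psi\le\int_0^\infty\ln|1-v^{-2}|\,dv=0$. Let $\tilde\psi=\max\{\psi,-\ln(2+Y)\}$. This changes $\psi$ only on an interval around 1 whose endpoints are at distance of order $1/(2+Y)$ from 1. It raises the integral by $O(1/(2+Y))$. On that interval $\tilde\psi'=0$, and elsewhere $|\tilde\psi'(v)|\le2/(v|v^2-1|)$. Integration by parts and (10) give

$$\sum_{s\in W\setminus\{s_*\}}\psi(v_s)\le Y\int_0^{4\bar v}\tilde\psi+\ln2+CY^{1/5}\int_0^{4\bar v}|\tilde\psi'(v)|\,v^{1/5}dv\le C+CY^{1/5}\ln(2+Y).$$

Also $A(1/2)\ge Y/2-CY^{1/5}$, and $Y<1$ whenever $a<1$. So (8) yields

$$|p_{i,j}(x)|\le C(1+\eta_{s_*}x)\,E,\qquad E=\exp\Big(CY^{1/4}-\frac{cY}{\ln^2(e+\Lambda Y)}\Big).$$

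*Maximizing over $x$.* If $Y\ge\ln^3(e\Lambda)$, then $E\le\exp(CY^{1/4}-cY^{1/3})$. Otherwise $E\le\exp(C\ln^{3/4}(e\Lambda))$. In both cases $(1+Y)^6E^2\le C\Lambda$. Since $K^2x\le64\Lambda^2Y^2$, it follows that

$$\Gamma(i,j)\le C(\Lambda^3+\omega_{s_*}\Lambda^7).$$

Finally, $\Lambda^3\le CG(i,j)$ and $\Lambda^7\le G(i,s_*)G(s_*,j)$. ∎

The effect of $k$ successive noise injections is measured by

$$Z_k(\Gamma)=\sum_{0<j_1<\dots<j_k<K}\Gamma(0,j_1)\,\omega_{j_1}\,\Gamma(j_1,j_2)\cdots\omega_{j_k}\,\Gamma(j_k,K).$$

**Lemma 5.** There is an absolute constant $C_1\ge1$ such that $Z_k(\Gamma)\le C_1^k$ for all $k\ge1$.

*Proof.* We first bound the same sum with $G$ in place of $\Gamma$. Weight an increasing path by the product of $G$ over its edges and of $\omega_s/128$ over its interior vertices.

We find constants $B_l$ with the following property. For all multiples $i<j$ of $2^l$, the paths from $i$ to $j$ whose interior vertices have level below $l$ have total weight at most $B_lG(i,j)$. We may take $B_0=1$. One of $s-i$ and $j-s$ is at least $(j-i)/2$, so

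$$\sum_{i<s<j,\ 2^l\mid s}G(i,s)G(s,j)\le2^{9/2}\zeta(7/2)\,(K/2^l)^{7/2}G(i,j)\le26\,(K/2^l)^{7/2}G(i,j).$$

Put $b_l=\frac{26}{128}(2^l/K)^{1/2}$. Cutting each path at its vertices of level $l$ shows that we may take $B_{l+1}=B_l\sum_{k\ge0}(B_lb_l)^k$, that is, $1/B_{l+1}=1/B_l-b_l$. As $\sum_{2^l<K}b_l<1/2$, all these series converge and every $B_l$ is at most 2. Since $G(0,K)=1$, we get $Z_k(G)\le2\cdot128^k$.

Now expand each factor $\Gamma$ by Lemma 4(ii). Each edge gains at most one vertex, and a path with $k'$ interior vertices arises in at most $2^{k'}$ ways. Thus

$$Z_k(\Gamma)\le C^{k+1}\sum_{k'=k}^{2k+1}2^{k'}Z_{k'}(G)\le C_1^k .\qquad∎$$

**Proof of Theorem 3.** Let $\varepsilon_0=1/(256C_1)$. If $\varepsilon_0r<8$, then (2) suffices. Otherwise $K^2\le\varepsilon_0M$, and in particular $K^2\alpha\le1$. Write $\delta_j=w_j-w^*$. For $1\le j\le K$,

$$\delta_{j-1}=p_{0,j}(H)\delta_0-\sum_{0<i<j}\eta_i\,p_{i,j}(H)\,\xi_i ,$$

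and the $\xi_i$ are martingale differences. Put $f_j=K^2\,\mathbb E\,\delta_{j-1}^TH\delta_{j-1}$. By (1), $\eta_i^2\mathbb E\|\xi_i\|^2\le\varepsilon_0\omega_if_i$. Therefore

$$f_j\le\Gamma(0,j)f_1+\varepsilon_0\sum_{0<i<j}\omega_if_i\,\Gamma(i,j).\tag{11}$$

Let $V(\delta)=\|\delta\|^2+K^2\delta^TH\delta$. Lemma 4(i) gives $(1+K^2x)p_{0,K}(x)^2\le1+K^2x-K^2x/64$. Hence

$$\mathbb EV(\delta_{K-1})\le V(\delta_0)-\frac{f_1}{64}+\varepsilon_0\sum_{0<i<K}\omega_if_i\,\Gamma(i,K).$$

By repeated substitution of (11) and Lemma 5, the last term is at most $f_1\sum_{k\ge1}\varepsilon_0^kZ_k(\Gamma)\le f_1/128$. Moreover $f_1\ge\frac12K^2\alpha V(\delta_0)$. So every period multiplies $\mathbb EV$ by at most $1-K^2\alpha/256$.

The theorem follows from $\mathcal L\le V/(2K^2)$, $V(\delta_0)\le K^2\|\delta_0\|^2$ and $K\ge c\sqrt r$. ∎

### 4.2 Tightness of the bound

**Theorem 4.** Let $\lambda\ge2\alpha$. For all $m,t$ and all $\eta_1,\dots,\eta_t\ge0$, some one-dimensional quadratic problem satisfying Assumption 1 has

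$$\mathbb E\|w_t-w^*\|^2\ge\exp(-C\alpha\bar\eta_{1/2}\,t)\,\|w_0-w^*\|^2 .$$

Since $\mathcal L(w)\ge\frac\alpha2\|w-w^*\|^2$, the rate in Theorem 3 is optimal up to a constant. We first show that noise limits the useful length of a step to order $M$. Let

$$P=\sum_{j\le t}\min\{\eta_j,M\}.$$

**Lemma 6.** Suppose that $m\le\beta/(8\alpha)$, or that all $\eta_j\le1/(2\alpha)$. Then some one-dimensional quadratic problem with $w^*=0$ has $\mathbb Ew_t^2\ge e^{-16\alpha P}w_0^2$.

*Proof.* Take $n=\lfloor\beta/\alpha\rfloor$, $\ell_1(w)=n\alpha w^2/2$ and $\ell_i=0$ for $i>1$. A step $\eta$ multiplies $\mathbb Ew^2$ by

$$(1-\alpha\eta)^2+\alpha^2\eta^2(n-1)/m .$$

If $\eta\le\min\{4m/\beta,1/(2\alpha)\}$, this is at least $e^{-4\alpha\eta}\ge e^{-16\alpha\min\{\eta,M\}}$. For any other step, either hypothesis gives $\eta>4m/\beta$ and $\beta\ge8\alpha$. Then $(n-1)\alpha\ge\beta/2$, and the factor is at least 1. ∎

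**Proof of Theorem 4.** Let $\lambda=1$, so that $M=r$, and let $p(x)=\prod_j(1-\eta_jx)$. If every loss equals $xw^2/2$, with $x\in[\alpha,1]$, then $w_t=p(x)w_0$.

Suppose that $m>\beta/(8\alpha)$. Then $r\ge\kappa/8$, and the claim follows from the classical Chebyshev bound $\max_{[\alpha,1]}|p|\ge\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^t$.

Otherwise Lemma 6 applies. It settles the claim unless $M>1$ and $P>\pi t\sqrt M$. In that case put $x(s)=1/(1+s^2)$ and $s_0=\sqrt{M-1}$. The identity $\int_0^\infty\ln|1+b/s^2|\,ds=\pi\sqrt{\max\{b,0\}}$ gives $\int_0^\infty\ln|1-\eta x(s)|\,ds\ge-\pi$. For $\eta\le M$, the part of this integral beyond $s_0$ is at most $-\eta\int_{s_0}^\infty x(s)\,ds\le-\eta/\sqrt M$. Hence

$$\int_0^{s_0}\ln|1-\eta x(s)|\,ds\ge\frac{\min\{\eta,M\}}{\sqrt M}-\pi .$$

This also holds for $\eta>M$, because the left side increases in $\eta$ there. Summing over the steps shows that $|p(x)|\ge1$ for some $x\in[1/M,1]\subseteq[\alpha,1]$. ∎

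### 4.3 Step size as a function of batch size

Linear and square-root rules for scaling the step size with $m$ are compared in [MBB17]. Both appear in the schedule of Theorem 3. For $m^*\le m\le\kappa m^*$, its largest step has order $m/\beta$, while its mean step has order $\sqrt{m/(\beta\lambda)}$.

## Appendix A: Proof of Theorem 2

By Lemma 6, fast convergence requires $P$ to be large. We show that a large $P$ makes gradient descent fail on a problem without noise.

Selecting certain steps as checkpoints and studying an extremal schedule follows [MC26, JCY26, YL26]. Turning the gradient along a circular arc is due to [YL26]. Strongly convex lower bounds in terms of $\kappa$ alone appear in [LY26, JH26], and the latter is sharp in that case. We need a bound in terms of $P$, for any cutoff $M\le1/\alpha$, so we give the full argument.

Normalize $\lambda=4$. Until the final proof, assume that $\alpha\le1$. All steps lie in $[0,1/(2\alpha)]$.

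**Lemma 7.** For $0<\vartheta<\theta$ there is $\epsilon\in(0,0.1]$ with the following property. If $x,y,z,b>0$ satisfy $\max\{x,y\}\le z\le x+y+b$ and $bz\le e^{6\epsilon}xy$, then

$$z^\vartheta+2(\epsilon b)^\vartheta\le x^\vartheta+y^\vartheta .$$

*Proof.* We first show that $x^\theta+y^\theta\ge1$ on the curve $x+y+xy=1$. By symmetry, take $0\le x\le1/\rho$. Equality holds at both ends. The derivative along the curve has the sign of

$$h(x)=\ln\frac{x^{\theta-1}(1+x)}{y^{\theta-1}(1+y)} .$$

The expression $(1+x)h'(x)=2\theta-(1-\theta)(1/(xy)-1)$ is increasing, while $h(0+)=\infty$ and $h(1/\rho)=0$. So $h$ changes sign at most once, from positive to negative. This proves the inequality.

For the lemma, normalize $z=1$ and let $x\le y$. Then $b\le2x$ and $y\ge1-3x$. So $x^\vartheta+y^\vartheta-1\ge x^\vartheta/2$ for $x$ below some $x_0(\vartheta)>0$.

On the compact set $\{x_0\le x\le y\le1,\ x+y+xy\ge1\}$, the first part gives $x^\vartheta+y^\vartheta>1$. Our points satisfy $x+y+e^{6\epsilon}xy\ge1$. By compactness there is $c_\vartheta>0$ such that $x^\vartheta+y^\vartheta-1\ge c_\vartheta x^\vartheta$ for all small $\epsilon$. Choose such an $\epsilon$ with $2(2\epsilon)^\vartheta\le c_\vartheta$. ∎

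Fix this $\epsilon$, and set

$$\delta=\epsilon^2/8,\qquad D=\delta^{-1}e^{2+4/(\epsilon\delta)},\qquad o=(\epsilon,0),\qquad R=\sqrt{1+\epsilon^2}.$$

Let $\mathcal B=\{g\in\mathbb R_+^2:\|g-o\|\le R\}$, and let $\Pi_{\mathcal B}$ be the projection onto it. We write planar vectors as $y=(y',y'')$ and compare them coordinatewise.

**Lemma 8.** Let $\eta_1,\dots,\eta_l$, with $l\ge0$, have sum $s$, and let $\varpi=\prod_j(1-\alpha\eta_j)$. There are $y_0,\dots,y_l\in\mathbb R_+^2$ with

$$y_j=(1-\alpha\eta_j)y_{j-1}-\eta_j\Pi_{\mathcal B}(y_{j-1}),\qquad y_l=(0,1),\qquad\varpi y_0\le\big((1+2\epsilon)s,\ \delta(s+D)\big).$$

*Proof.* We work backward, keeping $y_j''>0$, $\|y_j-o\|\ge R$ and $q_j:=(y_j'-\epsilon)/y_j''\ge-\epsilon$. Given $y_j$, put

$$z=y_j-o+(1+\alpha)\eta_jo,\qquad g_j=o+R\frac z{\|z\|},\qquad y_{j-1}=\frac{y_j+\eta_jg_j}{1-\alpha\eta_j}.$$

Then $y_{j-1}-o$ is a positive multiple of $z$, of length at least $\|z\|+\eta_jR\ge R$. Also

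$$q_{j-1}=q_j+(1+\alpha)\epsilon\eta_j/y_j''\ge-\epsilon .$$

It follows that $g_j\ge0$ and $g_j=\Pi_{\mathcal B}(y_{j-1})$.

We have $\varpi y_0=y_l+\sum_j\eta_jg_j\prod_{i>j}(1-\alpha\eta_i)$ and $g_j'\le1+2\epsilon$. This bounds the first coordinate.

For the second, let $k$ be the least index with $q_k\le2/\delta$. For $j\le k$ we have $g_j''\le R/q_{j-1}\le\delta$, so these steps contribute at most $\delta s$. The recursion for $q_j$ gives $\sum_{j>k}\eta_j/y_j''\le1+2/(\epsilon\delta)$. So the remaining terms total

$$y_k''\prod_{j>k}(1-\alpha\eta_j)\le\prod_{j>k}(1+2\eta_j/y_j'')\le\delta D .\qquad∎$$

Consider a set of checkpoints $T=\{t_1<\dots<t_k\}\subseteq\{1,\dots,t\}$, and put $t_0=0$. Let $b_i=\eta_{t_i}$. *Gap* $i$ consists of the steps strictly between $t_{i-1}$ and $t_i$, and $s_i$ is their sum.

**Lemma 9.** If all $b_i\ge1/\epsilon$, there is an $\alpha$-strongly convex, 4-smooth function $\mathcal L\ge0$ with $\mathcal L(0)=0$, and a unit vector $w_0$, such that gradient descent satisfies

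$$\|w_t\|\ge\prod_{j\notin T}(1-\alpha\eta_j)\prod_{i=1}^k\frac{e^{-5\epsilon}b_i}{s_i+D+\epsilon b_i}.$$

*Proof.* *Planar stages.* Stage $i$ consists of gap $i$ and the step $b_i$. Apply Lemma 8 to gap $i$, obtaining $\varpi_i$ and $y_0^{(i)}$. Starting from $\Delta_1=1$, set

$$Z_i=\tfrac{1+2\epsilon}{1-\epsilon}(s_i+D+\epsilon b_i),\quad p_i=\frac{\varpi_iy_0^{(i)}}{Z_i},\quad\sigma_i=\frac{\varpi_i\Delta_i}{Z_i},\quad\Delta_{i+1}=((1+\alpha)b_i-1)\sigma_i .$$

Then $0\le p_i\le(1-\epsilon,\delta)$. With $\sigma_i\mathcal B$ in place of $\mathcal B$, the planar recursion moves from $\Delta_ip_i$ to $(0,\sigma_i)$ during the gap, staying in $\mathbb R_+^2$. The step $b_i$ then takes it to $(0,-\Delta_{i+1})$.

Put $\hat\Delta_i=\Delta_i/\prod_{j\le t_{i-1}}(1-\alpha\eta_j)$. Since $Z_i\ge\epsilon b_i$, we have $\hat\Delta_{i+1}\le4\hat\Delta_i/\epsilon$. Define

$$B_0^*=1,\qquad(A_i^*,B_i^*)=\hat\Delta_ip_i+(0,\hat\Delta_{i+1}),\qquad\tau_i=p_i''\hat\Delta_i/B_{i-1}^*\in[0,\delta].$$

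*The function.* Choose unit vectors $v_0,u_1,v_1,\dots,u_k,v_k$, and write $Q_iw=(\langle w,u_i\rangle,\langle w,v_i\rangle)$. We require

$$Q_iv_{i-1}=-p_i,\qquad Q_{i+1}v_{i-1}=\tau_ip_{i+1},$$

with all other pairs orthogonal. The off-diagonal entries in each row of this Gram matrix have absolute sum at most $1-\epsilon+5\delta<1$, so such vectors exist. Let $w_0=-v_0$ and

$$\mathcal L(w)=\frac\alpha2\|w\|^2+\sum_{i=1}^k\max_{g\in\sigma_i\mathcal B}\Big(\langle g,Q_iw\rangle-\frac12\|g\|^2\Big).$$

Summand $i$ is non-negative, convex and 1-smooth. Its gradient is $Q_i^T\Pi_{\sigma_i\mathcal B}(Q_iw)$, which vanishes when $Q_iw\le0$. Planes whose indices differ by at least 3 are orthogonal, so $\mathcal L$ is 4-smooth.

*The trajectory.* Let $\hat w$ be the current iterate divided by the product of all factors $1-\alpha\eta_j$ so far. We show by induction over the steps that only summand $i$ acts during stage $i$. As long as this holds,

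$$\hat w=-v_0-\sum_j(A_ju_j+B_jv_j),$$

where $(A_j,B_j)$ increases from $0$ to $(A_j^*,B_j^*)$ during stage $j$ and is otherwise constant. Before each step of stage $i$, the Gram matrix gives the following.

- $Q_i\hat w=\hat\Delta_ip_i-(A_i,B_i)$, since $B_{i-1}^*-\tau_{i-1}B_{i-2}^*=\hat\Delta_i$ for $i\ge2$ and $B_0^*=\hat\Delta_1$. So $Q_iw$ follows the planar trajectory, and in particular $B_i\le p_i''\hat\Delta_i$.
- $Q_{i+1}\hat w=(B_i-p_i''\hat\Delta_i)p_{i+1}\le0$ and $Q_{i+2}\hat w=-\tau_{i+1}B_ip_{i+2}\le0$. All later $Q_j\hat w$ vanish.
- For $j<i$, we have $\langle\hat w,u_j\rangle=0$ and
$$\langle\hat w,v_j\rangle\le-\hat\Delta_{j+1}+p_{j+1}'A_{j+1}^*+p_{j+1}''B_{j+1}^*\le-\hat\Delta_{j+1}\big(1-(1-\epsilon)^2-\delta^2-4\delta/\epsilon\big)\le0 .$$

This completes the induction. After stage $k$ we have $Q_kw=(0,-\Delta_{k+1})$, and no summand acts again. Each later step multiplies $w$ by $1-\alpha\eta_j$. The lemma follows from

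$$\frac{\Delta_{i+1}}{\Delta_i}\ge\frac{\varpi_i(1-\epsilon)b_i}{Z_i}\ge\frac{\varpi_ie^{-5\epsilon}b_i}{s_i+D+\epsilon b_i}.\qquad∎$$

It remains to choose $T$. Let $0<\gamma\le1/D$. Put

$$S_j=\eta_1+\dots+\eta_j,\qquad X_j=S_{j-1}+\epsilon\eta_j+D\ \ (j\le t),\qquad X_{t+1}=S_t+1/\gamma,$$

and $L(i,j)=X_j-S_i$ for $0\le i<j\le t+1$. With $t_{k+1}=t+1$, define

$$\Psi(T)=\gamma\prod_{i=1}^{k+1}L(t_{i-1},t_i)\prod_{j\in T}\frac{e^{6\epsilon}}{\eta_j}\prod_{j\notin T}(1+\gamma\eta_j)\ \in(0,\infty].$$

**Lemma 10.** Every minimizer $T$ of $\Psi$ has all $b_i\ge1/\epsilon$, and

$$\ln\min_T\Psi(T)\le\frac2\vartheta\Big(\frac{\gamma D}\epsilon\Big)^\vartheta t .$$

*Proof.* Inserting a checkpoint $j$ between neighbors $i<j<i'$ multiplies $\Psi$ by

$$\chi=\frac{e^{6\epsilon}xy}{\eta_j(1+\gamma\eta_j)z},\qquad x=L(i,j),\quad y=L(j,i'),\quad z=L(i,i')=x+y+(1-\epsilon)\eta_j-D .$$

A member $j$ of a minimizer has $\chi\le1$. As $x,y\ge D$ and $\gamma D\le1$, this forces $\eta_j\ge D/6\ge1/\epsilon$.

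For the bound we use induction on $t$; the case $t=0$ is trivial. Maximize the continuous function $\min_T\Psi(T)$ over $\eta\in[0,E]^t$, with $E$ large. Call the minimizing sets at the maximizer *tight*.

*Boundary maximizers.* If some $\eta_j=0$, delete that step and use the induction hypothesis. If some $\eta_j=E$, then $\chi\le2(tE+D)/(E(1+\gamma E))<1$, so every tight set contains $j$. Decreasing $\eta_j$ then increases $\Psi$ on all tight sets, a contradiction. So we may assume that the maximizer is interior.

*Tight sets form a lattice.* Since $z-x=X_{i'}-X_j>0$ and $z-y=S_j-S_i>0$, the ratio $\chi$ increases strictly when either neighbor moves away from $j$. Insert the elements of $T\setminus T'$ one at a time into $T\cap T'$, and likewise into $T'$. Comparing the ratios gives

$$\Psi(T\cup T')\,\Psi(T\cap T')\le\Psi(T)\,\Psi(T').\tag{12}$$

Equality forces the neighbors to agree at every insertion, and then it holds identically in $\eta$. So unions and intersections of tight sets are tight, and (12) is an identity for tight $T,T'$.

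*A maximal chain has length $t$.* Let $T_0\subsetneq\dots\subsetneq T_l$ be a maximal chain of tight sets, and suppose that $l<t$. In the coordinates $\ln\eta_j$, there is then a non-zero direction along which all $\ln\Psi(T_i)$ have the same derivative. After a change of sign, this derivative is non-negative.

Let $\partial(T)$ denote the derivative of $\ln\Psi(T)$ in this direction. For tight $T$, the identity (12) gives

$$\partial(T\cap T_i)-\partial(T\cap T_{i-1})=\partial\big((T\cap T_i)\cup T_{i-1}\big)-\partial(T_{i-1})=0,$$

because $(T\cap T_i)\cup T_{i-1}$ is $T_{i-1}$ or $T_i$. Since $T_0\subseteq T\subseteq T_l$, we get $\partial(T)=\partial(T_0)\ge0$.

Each $\ln\Psi(T)$ is strictly convex in these coordinates. Indeed, apart from linear terms it is a sum of logarithms of positive affine forms in $\eta$ with non-zero constant terms, and every variable occurs in one of them. So a small move increases $\Psi$ on all tight sets, a contradiction. Hence $l=t$.

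*Summation.* The chain therefore starts at $\emptyset$ and inserts the indices one at a time, each with $\chi=1$. Apply Lemma 7 to every insertion, with $b=\eta_j$, and add:

$$L(0,t+1)^\vartheta+2\sum_j(\epsilon\eta_j)^\vartheta\le\sum_{j=1}^{t+1}L(j-1,j)^\vartheta\le tD^\vartheta+\sum_j(\epsilon\eta_j)^\vartheta+\gamma^{-\vartheta}.$$

Since $L(0,t+1)\ge1/\gamma$, this gives $\sum_j\eta_j^\vartheta\le t(D/\epsilon)^\vartheta$. Finally,

$$\ln\Psi(\emptyset)\le2\sum_j\ln(1+\gamma\eta_j)\le\frac2\vartheta\sum_j(\gamma\eta_j)^\vartheta .\qquad∎$$

**Proof of Theorem 2.** If $M<4D$, then $P\le tM\le C_\vartheta\bar\eta_\vartheta t$, and Lemma 6 suffices.

Otherwise $\alpha\le1/M\le1$. Take $\gamma=4/M$ and a minimizer $T$ of $\Psi$, and let every $\ell_i$ be the function from Lemma 9. Each step satisfies

$$(1-\alpha\eta)(1+\gamma\eta)\ge1+\eta/M\ge e^{\epsilon\min\{\eta,M\}/M}.$$

Since $\gamma L(t_k,t+1)\ge1$, Lemmas 9 and 10 give

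$$\|w_t\|\ge\frac{e^{\epsilon P/M}}{\Psi(T)}\ge\exp\Big(\frac{\epsilon P}M-\frac{C'_\vartheta\,t}{M^\vartheta}\Big),\qquad C'_\vartheta=\frac2\vartheta\Big(\frac{4D}\epsilon\Big)^\vartheta .$$

If $P\ge(C'_\vartheta/\epsilon)\,tM^{1-\vartheta}$, then $\|w_t\|\ge\|w_0\|$ on this problem. If not, Lemma 6 gives the stated bound, because $M^{1-\vartheta}\le4\bar\eta_\vartheta$. ∎
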